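\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title{On the optimal choice of the number\\ of order statistics in discrimination\\ between distribution tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two classes of distribution tails are to be distinguished, and it is not known how many of the largest observations come from the tail. For every finite sample size we find all attainable worst-case error probabilities, conditional on the remaining observations, as functions of this number and of the distance between the tails. They are attained by tests that follow a Hill-type plot until it first leaves an explicitly computed funnel, and these tests form the minimal complete class. It follows that a rule of Lepski's type is exactly optimal for the one-sided errors in estimating the tail index. Funnel tests are also nearly optimal for the unconditional error, and we find the sharp asymptotic cost of not knowing where the tail begins. No maximum domain of attraction is assumed.
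\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ whose common distribution function (d.f.) $F$ is continuous and has an infinite right endpoint. Write $\Fb=1-F$, and let $X_{(1)}\le\ldots\le X_{(n)}$ be the ordered sample. Rodionov \cite{R1} proposed to decide between a lighter and a heavier class of tails by means of a separating d.f.\ $F_0$ and the Hill-type statistic
\[
R_{k,n}=\ln\Fb_0(X_{(n-k)})-\frac1k\sum_{i=n-k+1}^n\ln\Fb_0(X_{(i)}).
\]
Under the null hypothesis the ratio $\Fb^{\,\theta}/\Fb_0$ is eventually nonincreasing for some $\theta<1$. Under the alternative it is eventually nondecreasing for some $\theta>1$. The test that rejects for large $R_{k,n}$ is consistent when $k\to\infty$ and $k/n\to0$, whether or not $F$ lies in a maximum domain of attraction.

Two questions remain open in \cite{R1}: whether this test is optimal, and how $k$ should be chosen. The second is studied there by simulation. It is stated as open again in \cite[Section~3.4]{R2}, where sequential analysis is named as a possible approach. The difficulty is that the hypotheses say nothing about $F$ below an unknown point. A small $k$ wastes information, and a large $k$ lets the body of the distribution decide. A test therefore has a whole table of error probabilities, with one entry for each true number $k$ of tail observations and each margin $\theta$.

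We determine exactly which tables are attainable, the errors being conditional on the observations outside the tail. All tests compete, including those with any data-driven choice of $k$ and those that do not use $R_{k,n}$ at all. A one-dimensional recursion turns a prescribed table into a sequence of intervals, and the table is attainable if and only if none of them is empty (Theorem~\ref{Th1}). In that case it is attained by following $kR_{k,n}$, $k=1,2,\ldots$, until it first leaves its interval. We call these procedures funnel tests. Every other test is strictly dominated by a funnel test, and no funnel test can be improved. The same recursion solves the corresponding problem for estimators of the tail index. Conditioning is not essential: any test with unconditional errors $u$ is matched by a funnel test with errors at most $Cu\ln(e/u)$ (Theorem~\ref{Th2}). Theorems~\ref{Th3} and \ref{Th4} give the sharp cost of not knowing $k$ for close and for distant tails.

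For estimation, the choice of $k$ has a large literature; see \cite{HF} and the review \cite{BD}. One group of methods estimates the $k$ that minimizes the asymptotic mean squared error under a second-order condition \cite{HW,DK,DHPV}. Another builds on Lepski's method \cite{Lepski} and gives oracle inequalities \cite{GS,CK,BT}. In particular, \cite{CK,BT} show that adaptation costs an iterated-logarithm factor. These results are asymptotic or hold up to constants. We know of no earlier exact finite-sample optimality theorem for the choice of $k$, either in testing or in estimation.

The closest mathematical results belong to sequential analysis. Two-boundary rules form complete classes among sequential tests \cite{Sobel,Weiss}. Boundaries are built step by step in the error-spending method \cite{LD}, whose optimality among sequential tests is studied in \cite{TF}. Our competitors are not sequential. One could turn a test into a stopping rule by waiting until the lower observations can no longer change its decision, but this replaces a supremum of expectations by the expectation of a supremum, which may be much larger. We use instead an induction that combines the argument of Karlin and Rubin \cite{KR} with a clipping of critical values. The clipping resembles that in Huber's robust test \cite{Huber}, and its equivalence to a first-exit rule is an instance of the duality between reflecting and absorbing barriers \cite{Siegmund}.

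Section~2 describes the model and the funnel tests, and Section~3 gives three examples. The results are stated in Section~4 and proved in Section~5.

\section{The model and the funnel tests}

Let $F_0$ be a continuous d.f.\ that is concentrated and strictly increasing on $(x_*,\infty)$, where $x_*\ge-\infty$. All d.f.'s $F$ below are continuous, are concentrated on $(x_*,\infty)$ and have an infinite right endpoint. Put $X_{(0)}=x_*$.

\begin{definition}
Let $\theta>0$ and $q\ge x_*$. We write $F\in A^-_\theta(q)$ if $\Fb^{\,\theta}/\Fb_0$ is nonincreasing on $(q,\infty)$, and $F\in A^+_\theta(q)$ if it is nondecreasing there. We put $A_\theta=A^-_\theta$ for $\theta<1$ and $A_\theta=A^+_\theta$ for $\theta>1$.
\end{definition}

The null hypothesis states that $F\in A_\theta(q)$ for some $q$ and some $\theta<1$. The alternative states the same with $\theta>1$. These are the conditions $B(F,F_0)$ and $B(F_0,F)$ of \cite{R1}, with $\varepsilon=1-\theta$ and $\varepsilon=1-1/\theta$ respectively.

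A test is a Borel function $\varphi$ of the order statistics with values in $[0,1]$, the probability of rejection. By sufficiency nothing is lost by ignoring the order of the sample. Given $X_{(1)},\ldots,X_{(n-k)}$ with $X_{(n-k)}=q$, the $k$ largest observations are distributed as an ordered sample from the d.f.\ $(F(x)-F(q))/\Fb(q)$, $x>q$; cf.\ \cite[Lemma~3.4.1]{HF}. We always use this version of the conditional law.

\begin{definition}\label{risk}
For $1\le k\le n$ and $\theta\ne1$, the risk $r_\varphi(k,\theta)$ is the supremum of the conditional error probability of $\varphi$ given $X_{(1)},\ldots,X_{(n-k)}$. The supremum is taken over all values $x_*<x_1<\ldots<x_{n-k}=q$ of these statistics and all $F\in A_\theta(q)$. For $k=n$ we take $q=x_*$.
\end{definition}

Thus $r_\varphi(k,\theta)$ is what the test guarantees if the tail behaviour has set in by $X_{(n-k)}$. The test knows neither $k$ nor $\theta$.

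Put $Y_{(i)}=-\ln\Fb_0(X_{(i)})$ and
\[
Z_j=j\,(Y_{(n-j+1)}-Y_{(n-j)}),\qquad S_k=Z_1+\ldots+Z_k=kR_{k,n}.
\]
The vector $(Z_1,\ldots,Z_n)$ determines the order statistics, so we regard tests as functions on $(0,\infty)^n$.

\begin{definition}
A funnel is a sequence of intervals $[a_j,b_j]\subset[0,\infty]$. For $c\in[0,\infty]$ the test $\psi_{k,c}(Z_1,\ldots,Z_k)$ inspects $S_1,\ldots,S_{k-1}$ in turn. It stops and accepts the null hypothesis as soon as $S_j\le a_j$, and stops and rejects as soon as $S_j>b_j$. If it has not stopped, it rejects when $S_k>c$. The tests $\psi_{n,c}$ with $c\in[a_n,b_n]$ are called funnel tests.
\end{definition}

Note that $\psi_{k,c}$ involves only the first $k-1$ intervals. Let $\PP_\theta$, $\E_\theta$ refer to independent exponential $Z_j$ with mean $\theta$. For a test $\chi$ based on $Z_1,\ldots,Z_k$ put
\[
e_\theta(\chi)=\E_\theta\chi\quad(\theta<1),\qquad e_\theta(\chi)=1-\E_\theta\chi\quad(\theta>1).
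\]

A \emph{table} is an arbitrary function $\rho(k,\theta)\in[0,1]$ of $1\le k\le n$ and $\theta\ne1$. An entry equal to $1$ imposes no requirement. \emph{The funnel of the table} is defined successively for $k=1,2,\ldots$ by
\begin{equation}\label{rec}
I_k=[a_k,b_k]=\bigl\{c\in[0,\infty]:\ e_\theta(\psi_{k,c})\le\rho(k,\theta)\ \text{ for all }\theta\ne1\bigr\}.
\end{equation}
Since $\E_\theta\psi_{k,c}$ is continuous and nonincreasing in $c\in[0,\infty]$, this set is a closed interval or is empty. In the latter case the recursion breaks down.

The recursion involves neither $F_0$ nor the sample size, and it is explicit. If $h_1=1$ and $h_{j+1}(s)=\int_0^sh_j(x)\ind\{a_j<x\le b_j\}\,dx$, then the $h_j$ are piecewise polynomials and
\[
\E_\theta\psi_{k,c}=\sum_{j<k}\theta^{-j}\int_{b_j}^\infty h_j(s)e^{-s/\theta}\,ds+\theta^{-k}\int_c^\infty h_k(s)e^{-s/\theta}\,ds .
\]

A funnel test $\psi_{n,c}$ also defines an estimator. Replace $a_n$ and $b_n$ by $c$ and put
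\begin{equation}\label{est}
\tilde\gamma=\max_{1\le k\le n}\min\Bigl\{\frac{S_1}{a_1},\ldots,\frac{S_{k-1}}{a_{k-1}},\frac{S_k}{b_k}\Bigr\},
\end{equation}
where $S/0=\infty$ and $S/\infty=0$. In words, one intersects the intervals $[S_k/b_k,S_k/a_k]$, $k=1,2,\ldots$, for as long as the intersection is nonempty, and takes its point nearest to the next interval. This is a version of the intersection of confidence intervals rule \cite{GN}, itself a form of Lepski's method.

\section{Examples}

\begin{example}[a known number of tail observations]\label{Ex1}\rm
Let $[a_k,b_k]=[0,\infty]$ for $k<m$, and let $a_m=b_m=c_{m,\alpha}$ be the $(1-\alpha)$-quantile of the gamma distribution with shape $m$ and unit scale. The funnel test rejects when $mR_{m,n}>c_{m,\alpha}$. This is the test of \cite{R1} with the exact critical value in place of its normal approximation. For $k<m$ and $\theta<1$ its risk equals $1$, since a single large spacing in the body forces rejection.
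\end{example}

\begin{example}[close tails]\label{Ex2}\rm
Put $\lambda_k=\sqrt{2\ln\ln k}$ and $w_k=\lambda_k+\lambda_k^{-1/2}$. Fix $m\ge16$. Take $[a_k,b_k]=[0,\infty]$ for $k<m$, and
\[
a_k=k-w_k\sqrt k,\qquad b_k=k+w_k\sqrt k\qquad(k\ge m),
\]
with the final critical value $c=n$. The test finds the first $k\ge m$ at which $\sqrt k\,|R_{k,n}-1|$ exceeds $w_k$, and decides by the sign of $R_{k,n}-1$.
\end{example}

\begin{example}[distant tails]\label{Ex3}\rm
Fix $\theta_0<1<\theta_1$, and put $D(x)=x-1-\ln x$ and $d_i=D(1/\theta_i)$. For $k\ge m$ the test of Example~\ref{Ex1} has the risks $\exp(-md_i+o(m))$ at $\theta_i$. For $0<t\le1$ define $x^-(t)\le1\le x^+(t)$ by
\[
tD(x^-(t)/\theta_1)=d_1,\qquad tD(x^+(t)/\theta_0)=d_0,
\]
and take $a_k=kx^-(k/m)$, $b_k=kx^+(k/m)$ for $k\le m$. This funnel closes at $k=m$. Boundaries of this shape go back to Schwarz \cite{Schwarz}. We shall see that the test keeps the exponents $d_i$ for $k\ge m$ and has the best possible exponents for all smaller $k$.
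\end{example}

\section{Main results}

The first theorem is a Neyman--Pearson lemma for an unknown number of tail observations. Inequalities between risks and tables are meant for all $k$ and $\theta$.

\begin{theorem}\label{Th1}
Let $n\ge1$ and let $\rho$ be any table. A test $\varphi$ with $r_\varphi\le\rho$ exists if and only if the sets $I_1,\ldots,I_n$ in \eqref{rec} are nonempty. In that case each funnel test $\psi=\psi_{n,c}$, $c\in I_n$, satisfies $r_\psi\le\rho$.
\end{theorem}

Below, ``a.e.'' refers to Lebesgue measure in the variables $Z_j$. The first two parts of the next statement say that the funnel tests form the minimal complete class. The third shows that the test of \cite{R1} is exactly optimal when the level must be kept with $m$ tail observations, however many there really are.

\begin{corollary}\label{C1}
{\rm(i)} For every test $\varphi$ there is a funnel test $\psi$ with $r_\psi\le r_\varphi$. Unless $\varphi=\psi$ a.e., we have $r_\psi(n,\theta)<r_\varphi(n,\theta)$ for all $\theta\ne1$.

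{\rm(ii)} If $\psi$ is a funnel test and $r_\varphi\le r_\psi$, then $\varphi=\psi$ a.e.

{\rm(iii)} Among the tests with $r_\varphi(m,\theta)\le\alpha$ for all $\theta<1$, the test of Example~\ref{Ex1} minimizes $r_\varphi(k,\theta)$ for all $k\ge m$ and $\theta>1$.
\end{corollary}

Now let $\hat\gamma$ be any estimator, that is, a Borel function of the order statistics with values in $[0,\infty]$. For $t>1$ put
\[
r^+_{\hat\gamma}(k,t)=\sup\PP(\hat\gamma>t\gamma),\qquad r^-_{\hat\gamma}(k,t)=\sup\PP(\hat\gamma\le\gamma/t).
\]
The probabilities are conditional, as in Definition~\ref{risk}. The suprema are over all $\gamma>0$, all values of the $n-k$ lower order statistics, and all $F\in A^-_\gamma(q)$ in the first case and $F\in A^+_\gamma(q)$ in the second.

\begin{corollary}\label{C2}
An estimator with $r^+(k,t)\le\rho(k,1/t)$ and $r^-(k,t)\le\rho(k,t)$ for all $k$ and $t>1$ exists if and only if the sets \eqref{rec} are nonempty, and then \eqref{est} is such an estimator. In particular, for every $\hat\gamma$ there is an estimator $\tilde\gamma$ of the form \eqref{est} with $r^+_{\tilde\gamma}\le r^+_{\hat\gamma}$ and $r^-_{\tilde\gamma}\le r^-_{\hat\gamma}$.
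\end{corollary}

If $\Fb_0(x)=1/x$, $x\ge1$, then $R_{k,n}$ is the Hill estimator. For absolutely continuous $F$, the classes $A^-_\gamma(q)$ and $A^+_\gamma(q)$ then say that the local index $\Fb(x)/(xF'(x))$ is at most $\gamma$, respectively at least $\gamma$, for $x>q$.

Bias is covered too. Fix $d\ge0$. Take the suprema over the laws with extreme value index $\gamma$ whose local index lies in $[\gamma e^{-d},\gamma e^d]$ above $q$, and use the events $\hat\gamma>te^d\gamma$ and $\hat\gamma\le\gamma/(te^d)$. Then Corollary~\ref{C2} remains true, with the same estimator \eqref{est} for every $d$.

We turn to unconditional errors. Let $u_\varphi(p,\theta)$ be the supremum of the ordinary error probability of $\varphi$ over all $q$ and all $F\in A_\theta(q)$ with $\Fb(q)=p$. Let $N_p$ be binomial with parameters $n$ and $p$.

\begin{theorem}\label{Th2}
Let $L>1$ and $C=72+4^{L^2+1}$. For every $n$ and every test $\varphi$ there is a funnel test $\psi$ such that, for all $1\le k\le n$, $0<p\le1/2$ and $\theta\in[1/L,L]\setminus\{1\}$,
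\begin{align}
r_\psi(k,\theta)&\le\frac{C\,u_\varphi(p,\theta)}{\PP(N_p\le k+1)},\label{tr1}\\
u_\psi(p,\theta)&\le C\,u_\varphi(p,\theta)\ln\frac{e}{u_\varphi(p,\theta)}.\label{tr2}
\end{align}
In particular, $r_\psi(k,\theta)\le2C\,u_\varphi(k/n,\theta)$ for $k\le n/2$.
\end{theorem}

The right-hand side of \eqref{tr2} is read as $0$ when $u_\varphi=0$. For unconditional errors we claim only this approximate optimality.

Next we find the cost of not knowing $k$. Let $\Phi$ be the standard normal d.f. If $k$ is known and $\sqrt k\,|\ln\theta|=z$, the minimax error tends to $\Phi(-z)$. For unknown $k$ put $\theta_k=\exp((\lambda_k+z)/\sqrt k)$ and
\[
\Delta_{m,n}(z)=\inf_\varphi\ \max_{m\le k\le n}\ \max\{r_\varphi(k,\theta_k),\,r_\varphi(k,1/\theta_k)\}.
\]

\begin{theorem}\label{Th3}
Let $z\ge0$.

{\rm(i)} $\limsup_{m\to\infty}\sup_{n\ge m}\Delta_{m,n}(z)\le\Phi(-z)$, and the tests of Example~\ref{Ex2} attain this bound for all $z$.

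{\rm(ii)} $\liminf_{n\to\infty}\Delta_{m,n}(z)\ge\Phi(-z)$ for every $m\ge16$.

{\rm(iii)} Replace $r_\varphi(k,\cdot)$ by $u_\varphi(k/n,\cdot)$ and restrict $k$ to $m\le k\le n/2$. Then {\rm(i)} remains true, for the funnel started at $\lfloor m/2\rfloor$, and {\rm(ii)} holds with $c\,\Phi(-z)$ on the right, where $c>0$ is an absolute constant.
\end{theorem}

So the margin $\sqrt k\,|\ln\theta|$ has to grow by exactly the additive term $\sqrt{2\ln\ln k}$. By Corollary~\ref{C2}, parts (i) and (ii) also hold for estimators of the tail index. The leading constant $2$ is familiar from sequential testing \cite{Farrell}.

Finally, in the notation of Example~\ref{Ex3} put
\[
d_0(t)=tD\bigl(\max\{1,x^-(t)/\theta_0\}\bigr),\qquad d_1(t)=tD\bigl(\min\{1,x^+(t)/\theta_1\}\bigr)
\]
for $t\le1$, and $d_i(t)=d_i$ for $t>1$.

\begin{theorem}\label{Th4}
{\rm(i)} For $n\ge m$ the test of Example~\ref{Ex3} satisfies $r_\psi(k,\theta_i)\le m\exp(-md_i(k/m))$ for all $k$ and $i=0,1$.

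{\rm(ii)} Let $m\to\infty$ and $n=n(m)\ge m$. If tests $\varphi_m$ satisfy $r_{\varphi_m}(n,\theta_i)\le\exp(-md_i+o(m))$ for $i=0,1$, then for $0<t\le1$ and $i=0,1$
\[
r_{\varphi_m}(\lfloor tm\rfloor,\theta_i)\ge\exp(-md_i(t)+o(m)).
\]
\end{theorem}

Both exponents $d_i(t)$ are positive if and only if
\[
t>t_*=\max\Bigl\{\frac{d_1}{D(\theta_0/\theta_1)},\ \frac{d_0}{D(\theta_1/\theta_0)}\Bigr\},
\]
and $t_*\to1/4$ as $\theta_1=1/\theta_0\to1$. In this limit a data-driven rule can tolerate an overestimate of the number of tail observations by any factor below four, at no cost in the exponents. No rule can tolerate more.

\section{Auxiliary results and proofs}

\subsection{Auxiliary results}

A \emph{$k$-section} of a test is the function of $Z_1,\ldots,Z_k$ obtained by fixing its remaining arguments. The \emph{size} of a test $\chi$ is $\E_1\chi$. Put
\[
r^0_\varphi(k,\theta)=\sup\{e_\theta(\chi):\ \chi\text{ is a $k$-section of }\varphi\}.
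\]
Given a funnel, let $\Pi_k(x)=\max\{a_k,\min\{b_k,x\}\}$. Suppose that $\psi_{k+1,c}$ has not stopped before step $k$ and that $Z_{k+1}=z$. It then rejects if and only if either $S_k>b_k$, or $S_k>a_k$ and $S_k>c-z$. Hence
\begin{equation}\label{dual}
\psi_{k+1,c}(\,\cdot\,,z)=\psi_{k,\Pi_k(c-z)} .
\end{equation}

\begin{lemma}\label{L1}
For every test $r^0_\varphi\le r_\varphi$. For a funnel test $\psi$,
\[
r_\psi(k,\theta)=r^0_\psi(k,\theta)\le
\begin{cases}e_\theta(\psi_{k,a_k}),&\theta<1,\\ e_\theta(\psi_{k,b_k}),&\theta>1.\end{cases}
\]
The right-hand side is one minus the $\PP_\theta$-probability that the first exit from the funnel occurs by step $k$ and through the correct side.
\end{lemma}

\noindent\emph{Proof.} Fixing the $n-k$ lower order statistics is the same as fixing $Z_{k+1},\ldots,Z_n$. By R\'enyi's representation, under the conditional law the variables
\[
\xi_j=j\ln\frac{\Fb(X_{(n-j)})}{\Fb(X_{(n-j+1)})},\qquad j\le k,
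\]
are independent and standard exponential. For $j\le k$ the definition of the classes gives
\begin{equation}\label{coupling}
Z_j\le\theta\xi_j\ \text{ if }F\in A^-_\theta(q),\qquad Z_j\ge\theta\xi_j\ \text{ if }F\in A^+_\theta(q).
\end{equation}
Equality holds for $\Fb=\Fb_0^{\,1/\theta}$, which belongs to both classes. So $r^0_\varphi\le r_\varphi$.

By \eqref{dual} and induction, $\psi_{k,c}$ is nonincreasing in $c$ and nondecreasing in each $Z_j$. Thus \eqref{coupling} gives $r_\psi=r^0_\psi$. Also by \eqref{dual}, each $k$-section of $\psi$ is $\psi_{k,c}$ for some $c\in[a_k,b_k]$, and this gives the bound. \hfill$\square$

\medskip
Fix intervals $[a_j,b_j]$, $j<k$. We call a test $\chi$ based on $Z_1,\ldots,Z_k$ \emph{compatible} with them if, for each $1\le j<k$, the sizes of all its $j$-sections lie in
\begin{equation}\label{range}
[\,\E_1\psi_{j,b_j},\ \E_1\psi_{j,a_j}\,].
\end{equation}
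The exact results all rest on the following statement.

\begin{proposition}\label{P}
Let $\chi$ be compatible with $[a_j,b_j]$, $j<k$. Then $\E_1\psi_{k,c}=\E_1\chi$ for some $c\in[0,\infty]$. For every such $c$ and every $\theta\ne1$,
\[
e_\theta(\psi_{k,c})\le e_\theta(\chi),
\]
with equality only if $\chi=\psi_{k,c}$ a.e.
\end{proposition}

\subsection{The proof of the proposition}

The size of $\psi_{k,c}$ is continuous in $c\in[0,\infty]$. For $k=1$ it runs through $[0,1]$. For $k>1$ we have $\psi_{k,0}=\psi_{k-1,a_{k-1}}$ and $\psi_{k,\infty}=\psi_{k-1,b_{k-1}}$, so it runs through the interval \eqref{range} with $j=k-1$. This interval contains $\E_1\chi$, which is an average of the sizes of the $(k-1)$-sections. So $c$ exists.

Fix $\theta\ne1$ and put $\ell_k(x)=\theta^{-k}\exp((1-1/\theta)x)$ for real $x$. Then $\ell_k(S_k)$ is the likelihood ratio of $\PP_\theta$ to $\PP_1$ on the first $k$ coordinates. With $s=\operatorname{sign}(\theta-1)$ define
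\[
G_{k,x}(\chi)=s\bigl(\E_\theta\chi-\ell_k(x)\E_1\chi\bigr)=\E_1\bigl[\chi\cdot s\,(\ell_k(S_k)-\ell_k(x))\bigr].
\]
Of two tests of equal size, the one with the larger $G_{k,x}$ has the smaller $e_\theta$. The factor multiplying $\chi$ in the last expression has the sign of $S_k-x$. This proves the proposition for $k=1$ and $c<\infty$, on taking $x=c$. For $k=1$ and $c=\infty$ both tests vanish a.e.

We also note that, for real $x$ and $c'\in[a_k,b_k]$,
\begin{equation}\label{clip}
G_{k,x}(\psi_{k,c'})\le G_{k,x}(\psi_{k,\Pi_k(x)}),
\end{equation}
with equality only if the two tests agree a.e. Indeed, if $c'>\Pi_k(x)$, then $\Pi_k(x)\ge x$, and $\psi_{k,\Pi_k(x)}-\psi_{k,c'}$ is the indicator of a subset of $\{S_k>x\}$. If $c'<\Pi_k(x)$, then $\Pi_k(x)\le x$, and this difference is minus the indicator of a subset of $\{S_k\le x\}$. Finally, $S_k\ne x$ a.e.

Assume the proposition for $k$. Let $\chi$ be a compatible test based on $k+1$ variables, and let $\E_1\chi=\E_1\psi_{k+1,c}$. For each $z>0$ the section $\chi_z=\chi(\cdot,z)$ is compatible with the first $k-1$ intervals. Its size lies in \eqref{range} with $j=k$, so it equals the size of $\psi_{k,c(z)}$ for some $c(z)\in[a_k,b_k]$.

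Let $c<\infty$. The induction hypothesis, \eqref{clip} and \eqref{dual} give
\begin{equation}\label{chain}
G_{k,c-z}(\chi_z)\le G_{k,c-z}(\psi_{k,c(z)})\le G_{k,c-z}\bigl(\psi_{k+1,c}(\cdot,z)\bigr).
\end{equation}
Since $\ell_{k+1}(c)\,e^{-z}=\ell_k(c-z)\,\theta^{-1}e^{-z/\theta}$, every test $\chi'$ based on $k+1$ variables satisfies
\[
G_{k+1,c}(\chi')=\int_0^\infty G_{k,c-z}\bigl(\chi'(\cdot,z)\bigr)\,\theta^{-1}e^{-z/\theta}\,dz .
\]
Integrating the outer terms of \eqref{chain}, we get $G_{k+1,c}(\chi)\le G_{k+1,c}(\psi_{k+1,c})$, which is the required inequality. If it is an equality, both inequalities in \eqref{chain} are equalities for almost all $z$. For such $z$ we have $\chi_z=\psi_{k,c(z)}=\psi_{k+1,c}(\cdot,z)$ a.e., and so $\chi=\psi_{k+1,c}$ a.e.

Let $c=\infty$. Then $\psi_{k+1,c}=\psi_{k,b_k}$. All the sections $\chi_z$ have size at least $\E_1\psi_{k,b_k}$, and their average size equals this number. So almost all of them have exactly this size. We apply the induction hypothesis with $c(z)=b_k$ and integrate over $z$. This gives the inequality and the case of equality. \hfill$\square$

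\subsection{The proof of Theorem \ref{Th1}}

If the sets $I_k$ are nonempty, then $a_k,b_k\in I_k$, and Lemma~\ref{L1} gives $r_\psi\le\rho$.

For the converse we use only the weaker assumption $r^0_\varphi\le\rho$. We show by induction on $k$ that $I_k$ is nonempty and that the sizes of all $k$-sections of $\varphi$ lie in \eqref{range} with $j=k$.

Suppose that this holds for all indices below $k$; for $k=1$ nothing is assumed. Let $\chi$ be any $k$-section of $\varphi$. Its sections are sections of $\varphi$, so $\chi$ is compatible with $I_1,\ldots,I_{k-1}$. By the proposition there is a $c$ such that $\psi_{k,c}$ has the same size as $\chi$ and
\[
e_\theta(\psi_{k,c})\le e_\theta(\chi)\le\rho(k,\theta)\qquad\text{for all }\theta\ne1 .
\]
Thus $c\in I_k$. So $I_k$ is nonempty, and the size of $\chi$ lies in the required interval. \hfill$\square$

\subsection{The proofs of the corollaries}

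\emph{Corollary \ref{C1}.} (i) Apply Theorem~\ref{Th1} to $\rho=r_\varphi$, and take the $c\in I_n$ found in the last step of its proof, where $\chi=\varphi$. If $\psi=\psi_{n,c}$ is not a.e.\ equal to $\varphi$, the proposition gives
\[
r_\psi(n,\theta)=e_\theta(\psi)<e_\theta(\varphi)\le r_\varphi(n,\theta).
\]

(ii) Let $\psi=\psi_{n,c}$; we may take $a_n=b_n=c$. By Lemma~\ref{L1}, each $k$-section $\chi$ of $\varphi$ satisfies $\E_\theta\chi\le\E_\theta\psi_{k,a_k}$ for $\theta<1$ and $\E_\theta\chi\ge\E_\theta\psi_{k,b_k}$ for $\theta>1$. Letting $\theta\to1$, we see that $\varphi$ is compatible with the funnel and has the same size as $\psi$. Also $e_\theta(\varphi)\le e_\theta(\psi)$, so the case of equality in the proposition applies.

(iii) Letting $\theta\uparrow1$ shows that all $m$-sections of $\varphi$ have size at most $\alpha$. By the Neyman--Pearson lemma their errors at $\theta>1$ are at least $\PP_\theta(S_m\le c_{m,\alpha})$. By averaging, the same holds for all $k$-sections with $k\ge m$. The test of Example~\ref{Ex1} meets the constraint and attains this bound by Lemma~\ref{L1}. \hfill$\square$

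\medskip
\noindent\emph{Corollary \ref{C2}.} Let $\hat\gamma$ satisfy the bounds, and put $\varphi=\ind\{\hat\gamma>1\}$. Taking $\gamma=1/t$ in $r^+$ and $\gamma=t$ in $r^-$, we get $r^0_\varphi\le\rho$. So the sets $I_k$ are nonempty.

Conversely, \eqref{est} shows that for $g>0$
\[
\tilde\gamma>g\quad\Longleftrightarrow\quad\psi(Z_1/g,\ldots,Z_n/g)=1 .
\]
If $F\in A^-_\gamma(q)$ and $g=t\gamma$, then $Z_j/g\le\xi_j/t$ for $j\le k$ by \eqref{coupling}. As $\psi$ is monotone, $r^+_{\tilde\gamma}(k,t)\le r^0_\psi(k,1/t)\le\rho(k,1/t)$. The bound for $r^-$ follows in the same way with $g=\gamma/t$.

Consider the version with bias. The laws in question lie in $A^-_{\gamma e^d}(q)\cap A^+_{\gamma e^{-d}}(q)$, which gives the bounds for $\tilde\gamma$. The first part of the proof used only exact Pareto tails. A Pareto tail of index $\gamma e^{\pm d}$ is a limit in total variation of admitted tails, obtained by changing the local index to $\gamma$ beyond a remote point. So that part also remains valid. \hfill$\square$

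\subsection{The proof of Theorem \ref{Th2}}

All margins in this proof lie in $[1/L,L]$, and all $p$ lie in $(0,1/2]$. The law $\Fb=\Fb_0^{\,1/\theta}$ shows that $e_\theta(\varphi)\le u_\varphi(p,\theta)$ for every $p$.

Put $\delta=4^{-L^2-1}$, and let $\xi,\xi'$ be independent standard exponential variables. For $x\ge0$ the density of $x+\theta'\xi'$ is at most $e^{x/\theta'}$ times that of $\theta'\xi'$. Also $\PP(\xi>\ln4)=1/4$. Hence for any Borel $f$ with values in $[0,1]$,
\begin{equation}\label{shift}
\E f(\theta'\xi')<\delta\quad\Longrightarrow\quad\E f(\theta\xi+\theta'\xi')\le\tfrac14+4^{L^2}\delta=\tfrac12 .
\end{equation}

\emph{Step 1: a stopping rule for one alternative.} Fix $\theta'>1$. For $0\le j\le n$ let $M_j(Z_1,\ldots,Z_j)$ be the integral of $1-\varphi$ over the remaining variables with respect to $\PP_{\theta'}$. Let $\sigma$ be the first $j\ge0$ with $M_j\ge\delta$, and $\sigma=\infty$ if there is none. By Doob's inequality,
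\begin{equation}\label{doob}
\PP_{\theta'}(\sigma\le n)\le e_{\theta'}(\varphi)/\delta .
\end{equation}
We claim that for all $\theta<1$, all $p$ and $0\le k\le n$,
\begin{equation}\label{claim}
v_k:=\PP_\theta(\sigma>k)\le\frac{72\,u_\varphi(p,\theta)}{\PP(N_p\le k+1)} .
\end{equation}

Write $u=u_\varphi(p,\theta)$ and $\beta_j=\PP(N_p=j)$. For $s\in(0,1)$ put $y_0=\theta'\ln(1/s)$ and consider the following law of $Y=-\ln\Fb_0(X)$. With probability $p$ it is the law of $y_0+\theta\xi$. With probability $1-p$ it is the law of $\theta'\xi'$ conditioned on $\theta'\xi'<y_0$. This law is admitted in the definition of $u$. Let $\pi_j(s)$ be the probability of rejection given that exactly $j$ observations exceed $y_0$. Then
\begin{equation}\label{mix}
\sum_j\beta_j\pi_j(s)\le u\qquad\text{for all }s .
\end{equation}

For $j\ge1$ let $g_j$ be the density of the $j$th smallest of $n$ independent uniform variables, and put $\bar\pi_j=\int_0^1\pi_jg_j\,ds$. Draw $s$ from $g_j$, and then draw the sample given $j$ exceedances. The $n-j$ lower observations together with $y_0$ are then distributed as the $n-j+1$ smallest of $n$ exponential variables with mean $\theta'$. By R\'enyi's representation the $Z_i$ are independent. They are exponential with mean $\theta$ for $i<j$ and with mean $\theta'$ for $i>j$, while $Z_j$ has the law of $\theta\xi+\theta'\xi'$.

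On $\{\sigma>j-1\}$ we have $M_{j-1}<\delta$. Applying \eqref{shift} to $f=M_j(Z_1,\ldots,Z_{j-1},\cdot)$, we get $v_{j-1}\le2\bar\pi_j$. Put also $\bar\pi_0=\lim_{s\to0}\pi_0(s)=1-M_0$; then $v_0\le2\bar\pi_0$. As $v$ is nonincreasing,
\begin{equation}\label{vj}
v_{k-1}\le2\bar\pi_j\qquad(k\ge1,\ 0\le j\le k).
\end{equation}

Let $1\le k\le\lceil np\rceil$ and $W=\{j:\ 0\le j\le k,\ \sqrt k-\sqrt j\le3\}$. The densities $g_j$ and $g_{j+1}$ cross once. For $1\le j\le n/2$, Stirling's bounds therefore give
\[
\int_0^1(g_{j+1}-g_j)^+ds=\max_s\PP(N_s=j)\le\sqrt{\frac n{2\pi j(n-j)}}\le\frac1{\sqrt j}.
\]
Hence
\[
\int_0^1\max_{j\in W,\,j\ge1}g_j\,ds\le1+\sum_{j\in W,\ 1\le j<k}j^{-1/2}\le8 .
\]
Together with \eqref{mix} and $\beta_0\bar\pi_0\le u$, this yields $\sum_{j\in W}\beta_j\bar\pi_j\le9u$.

Next, $\PP(N_p\in W\mid N_p\le k)\ge1/2$. Indeed, this probability is nondecreasing in $p$ by the monotone likelihood ratio, so it suffices to consider $p=(k-1)/n$. There $\PP(N_p\le k)\ge1/2$, while the values $j\le k$ outside $W$ are below $k-1-2\sqrt k$. By Chebyshev's inequality they have probability at most $1/4$.

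Now \eqref{vj} gives $v_{k-1}\PP(N_p\le k)\le36u$ for $1\le k\le\lceil np\rceil$. Since $\PP(N_p\le\lceil np\rceil)\ge1/2$, for larger $k$ we have $v_{k-1}\le v_{\lceil np\rceil-1}\le72u$. This proves \eqref{claim}.

\emph{Step 2: one boundary for all alternatives.} For $\theta\ne1$ put
\[
\rho_*(k,\theta)=\min\Bigl\{1,\ \inf_p\frac{72\,u_\varphi(p,\theta)}{\PP(N_p\le k+1)}\Bigr\}.
\]
Consider the table that equals $\rho_*(k,\theta)$ for $\theta\in[1/L,1)$, equals $\min\{1,e_{\theta'}(\varphi)/\delta\}$ at the entry $(n,\theta')$, and equals $1$ elsewhere. By \eqref{doob} and \eqref{claim}, it bounds the risk $r^0$ of the test $\ind\{\sigma>n\}$. By the proof of Theorem~\ref{Th1} its intervals are nonempty. They have the form $[a_k,\infty]$ for $k<n$, and none of $a_1,\ldots,a_n$ depends on $\theta'$. So the single stopping time $\tau^-=\min\{k:S_k\le a_k\}$ satisfies
\[
\PP_\theta(\tau^->k)\le\rho_*(k,\theta)\quad(\theta<1),\qquad\PP_{\theta}(\tau^-\le n)\le e_\theta(\varphi)/\delta\quad(\theta>1).
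\]
Exchanging the roles of the two hypotheses in Steps 1 and 2, we obtain $\tau^+=\min\{k:S_k>b_k\}$ with
\[
\PP_\theta(\tau^+>k)\le\rho_*(k,\theta)\quad(\theta>1),\qquad\PP_{\theta}(\tau^+\le n)\le e_\theta(\varphi)/\delta\quad(\theta<1).
\]
Take a funnel test $\psi$ with the intervals $[a_k,\max\{a_k,b_k\}]$. It has accepted by step $k$ if $\tau^-\le k<\tau^+$, and it has rejected by step $k$ if $\tau^+\le k<\tau^-$. By Lemma~\ref{L1},
\[
r_\psi(k,\theta)\le\rho_*(k,\theta)+e_\theta(\varphi)/\delta,
\]
and \eqref{tr1} follows.

\emph{Step 3: the unconditional error.} Suppose first that $72u_\varphi(p,\theta)<\PP(N_p\le1)$ for some $p$ and some $\theta<1$. As $v_0\in\{0,1\}$, \eqref{claim} gives $v_0=0$. This means that $e_{\theta'}(\varphi)\ge\delta$, for every $\theta'>1$. We then replace $\psi$ by the funnel test that always accepts, which satisfies both \eqref{tr1} and \eqref{tr2}. If the same inequality holds for some $\theta>1$, we take the test that always rejects.

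Otherwise $\PP(N_p\le1)\le Cu$ for all $p$ and $\theta$, where $u=u_\varphi(p,\theta)$. Let $F\in A_\theta(q)$ with $\Fb(q)=p$. The event that exactly $j\ge2$ observations exceed $q$ is determined by $X_{(1)},\ldots,X_{(n-j+1)}$, and on it $X_{(n-j+1)}>q$. Given this event, the error probability is thus at most $r_\psi(j-1,\theta)$. By \eqref{tr1},
\[
u_\psi(p,\theta)\le\sum_{j=0}^n\beta_j\min\Bigl\{1,\frac{Cu}{\PP(N_p\le j)}\Bigr\}\le\int_0^1\min\{1,Cu/x\}\,dx\le Cu\ln\frac eu .
\]
This is \eqref{tr2}. \hfill$\square$

\subsection{The proof of Theorem \ref{Th3}}

(i) We use Feller's theorem \cite{Feller}. For sums $T_k$ of i.i.d.\ variables with mean $0$, variance $1$ and a finite third absolute moment, and for an increasing positive sequence $w_k$ with $\sum k^{-1}w_ke^{-w_k^2/2}<\infty$, almost surely $|T_k|\le w_k\sqrt k$ for all large $k$. For the sequence of Example~\ref{Ex2} the terms of the series are $O(\lambda_ke^{-\sqrt{\lambda_k}}/(k\ln k))$, so it converges. Thus
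\[
\eta_m=\PP_1\bigl(|S_j-j|\ge w_j\sqrt j\ \text{ for some }j\ge m\bigr)\to0 .
\]
By Lemma~\ref{L1} and stochastic monotonicity in $\theta$,
\[
r_\psi(k,\theta_k)\le\eta_m+\PP_1(S_k\le b_k/\theta_k).
\]
Since $b_k/\theta_k=k-(z+o(1))\sqrt k$, the last term tends to $\Phi(-z)$. The margin $1/\theta_k$ is treated in the same way.

(ii) Suppose that some test has both risks at most $\rho_0$ for $m\le k\le n$. Take the funnel of the table that equals $\rho_0$ at these entries and $1$ elsewhere. It exists by Theorem~\ref{Th1}. Let $\tau$ be the time of the first exit from it. Since $b_k\in I_k$, under $\PP_{\theta_k}$ this exit occurs by step $k$ and upwards with probability at least $1-\rho_0$. Since $a_k\in I_k$, the same holds under $\PP_{1/\theta_k}$ for a downward exit.

We use a truncated mixture of likelihood ratios, a standard device in detection problems \cite{IS}. Put $k_i=i!$, and take a large $J$ with $m\le k_J$ and $k_{2J}<n$. Below, $o(1)$ refers to $J\to\infty$ and is uniform in the funnel and in $J<i\le2J$. Note that $\lambda_{k_i}=\sqrt{2\ln J}+o(1)$.

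Under the law $Q_i$ let the $Z_j$ be independent and exponential, with mean $\theta_{k_i}$ for $k_{i-1}<j\le k_i$ and with mean $1$ otherwise. On the first $k_i$ coordinates the Kullback--Leibler divergence of $\PP_{\theta_{k_i}}$ from $Q_i$ is $k_{i-1}D(\theta_{k_i})=O(\ln J/J)$. So their total variation distance there is $o(1)$.

The likelihood ratios $L_i=dQ_i/d\PP_1$ are independent under $\PP_1$. Put
\[
\mu_i=\sqrt{k_i-k_{i-1}}\,\ln\theta_{k_i}=\sqrt{2\ln J}+z+o(1).
\]
Under $Q_i$ the variable $\ln L_i$ is an affine function of a sum of i.i.d.\ exponential variables. Its mean is $\mu_i^2/2+o(1)$ and its standard deviation is $\mu_i(1+o(1))$. By the central limit theorem,
\[
Q_i(L_i\le J/\ln J)=\Phi(-z)+o(1).
\]
Therefore, under $\PP_1$, the variable $J^{-1}\sum_iL_i\ind\{L_i\le J/\ln J\}$ has mean $\Phi(-z)+o(1)$ and variance at most $1/\ln J$. It follows that, uniformly over events $V$,
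\begin{equation}\label{avg}
\frac1J\sum_{J<i\le2J}Q_i(V)\ge\Phi(-z)\PP_1(V)-o(1).
\end{equation}

Let $V^-$ and $V^+$ be the events that the first exit occurs by step $k_J$, downwards and upwards respectively. Let $V=\{\tau>k_{2J}\}$. For each $i$,
\[
\rho_0\ge\PP_{\theta_{k_i}}\bigl(V^-\cup\{\tau>k_i\}\bigr)\ge\PP_1(V^-)+Q_i(V)-o(1).
\]
By \eqref{avg}, $\rho_0\ge\PP_1(V^-)+\Phi(-z)\PP_1(V)-o(1)$. The margins $1/\theta_{k_i}$ give the same bound with $V^+$ in place of $V^-$. We average the two bounds and use $\Phi(-z)\le1/2$ to get
\[
\rho_0\ge\Phi(-z)\bigl(1-\PP_1(k_J<\tau\le k_{2J})\bigr)-o(1).
\]
Fix a large $J_0$ and let $n>k_{2^{J_0}J_0}$. For $J=2^lJ_0$, $0\le l<J_0$, the events $\{k_J<\tau\le k_{2J}\}$ are disjoint, so one of them has probability at most $1/J_0$. Letting $n\to\infty$ and then $J_0\to\infty$ proves (ii).

(iii) The proof of (ii) used only large values of $k$ from a range that does not depend on $n$. For these values $\theta_k\le2$, and $k\le n/2$ when $n$ is large. So Theorem~\ref{Th2} with $L=2$ gives the lower bound with $c=1/(2C)$.

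For the upper bound put $k'=k-\lfloor k^{2/3}\rfloor$. Conditioning on the $n-k'$ lower order statistics gives
\[
u_\psi(k/n,\theta)\le r_\psi(k',\theta)+\PP(N_{k/n}\le k').
\]
The last term is $O(k^{-1/3})$ by Chebyshev's inequality. Since $\sqrt{k'}\ln\theta_k=\lambda_{k'}+z+o(1)$, the first term is bounded as in (i). \hfill$\square$

\subsection{The proof of Theorem \ref{Th4}}

We treat $i=0$; the case $i=1$ is symmetric.

(i) Let $k\le m$. Chernoff's bound gives $\PP_{\theta_0}(S_j>b_j)\le e^{-md_0}$ for $j<k$, and $\PP_{\theta_0}(S_k>a_k)\le e^{-md_0(k/m)}$. Since $d_0(t)\le d_0$, Lemma~\ref{L1} gives the claim. The test depends only on $Z_1,\ldots,Z_m$, so its risk for $k>m$ is the same as for $k=m$.

(ii) Let $k=\lfloor tm\rfloor$, and let $\chi$ be the average of the $k$-sections of $\varphi_m$ with respect to $\PP_{\theta_1}$. Then
\[
e_{\theta_0}(\chi)\le r_{\varphi_m}(k,\theta_0),\qquad e_{\theta_1}(\chi)=e_{\theta_1}(\varphi_m)\le e^{-md_1+o(m)} .
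\]
Take $x\in(x^-(t),\theta_1)$, so that $tD(x/\theta_1)<d_1$. By Cram\'er's theorem, $\PP_{\theta_1}(S_k\le kx)>e_{\theta_1}(\chi)$ for large $m$. The Neyman--Pearson lemma then gives
\[
e_{\theta_0}(\chi)\ge\PP_{\theta_0}(S_k>kx)=\exp\bigl(-mtD(\max\{1,x/\theta_0\})+o(m)\bigr).
\]
It remains to let $x\downarrow x^-(t)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{R1} I.~V. Rodionov, On discrimination between classes of distribution tails, arXiv:2202.11619.

\bibitem{R2} I. Rodionov, Location- and scale-free procedures for distinguishing between distribution tail models, arXiv:2301.03894.

\bibitem{HF} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.

\bibitem{BD} L.~R. Belzile and A.~C. Davison, Choosing the threshold in extreme value analysis, arXiv:2606.28540.

\bibitem{HW} P. Hall and A.~H. Welsh, Adaptive estimates of parameters of regular variation, \emph{Ann. Statist.} 13 (1985), 331--341.

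\bibitem{DK} H. Drees and E. Kaufmann, Selecting the optimal sample fraction in univariate extreme value estimation, \emph{Stochastic Process. Appl.} 75 (1998), 149--172.

\bibitem{DHPV} J. Danielsson, L. de Haan, L. Peng and C.~G. de Vries, Using a bootstrap method to choose the sample fraction in tail index estimation, \emph{J. Multivariate Anal.} 76 (2001), 226--248.

\bibitem{Lepski} O.~V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, \emph{Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{GS} I. Grama and V. Spokoiny, Statistics of extremes by oracle estimation, \emph{Ann. Statist.} 36 (2008), 1619--1648.

\bibitem{CK} A. Carpentier and A.~K.~H. Kim, Adaptive and minimax optimal estimation of the tail coefficient, \emph{Statist. Sinica} 25 (2015), 1133--1144.

\bibitem{BT} S. Boucheron and M. Thomas, Tail index estimation, concentration and adaptivity, \emph{Electron. J. Stat.} 9 (2015), 2751--2792.

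\bibitem{Sobel} M. Sobel, An essentially complete class of decision functions for certain standard sequential problems, \emph{Ann. Math. Statist.} 24 (1953), 319--337.

\bibitem{Weiss} L. Weiss, Testing one simple hypothesis against another, \emph{Ann. Math. Statist.} 24 (1953), 273--281.

\bibitem{LD} K.~K.~G. Lan and D.~L. DeMets, Discrete sequential boundaries for clinical trials, \emph{Biometrika} 70 (1983), 659--663.

\bibitem{TF} S. Tarima and N. Flournoy, Most powerful test sequences with early stopping options, \emph{Metrika} 85 (2022), 491--513.

\bibitem{KR} S. Karlin and H. Rubin, The theory of decision procedures for distributions with monotone likelihood ratio, \emph{Ann. Math. Statist.} 27 (1956), 272--299.

\bibitem{Huber} P.~J. Huber, A robust version of the probability ratio test, \emph{Ann. Math. Statist.} 36 (1965), 1753--1758.

\bibitem{Siegmund} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, \emph{Ann. Probab.} 4 (1976), 914--924.

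\bibitem{GN} A. Goldenshluger and A. Nemirovski, On spatially adaptive estimation of nonparametric regression, \emph{Math. Methods Statist.} 6 (1997), 135--170.

\bibitem{Schwarz} G. Schwarz, Asymptotic shapes of Bayes sequential testing regions, \emph{Ann. Math. Statist.} 33 (1962), 224--236.

\bibitem{Farrell} R.~H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, \emph{Ann. Math. Statist.} 35 (1964), 36--72.

\bibitem{Feller} W. Feller, The law of the iterated logarithm for identically distributed random variables, \emph{Ann. of Math.} 47 (1946), 631--638.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\end{thebibliography}

\end{document}
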